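\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathtt{B}}
\newcommand{\im}{\operatorname{Im}}

\title[Local Two-Sided Estimates for Neural Network Operators]{Local Two-Sided Estimates with Sharp Remainders for Half Hyperbolic Tangent Neural Network Operators of Convolution Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Arif and Yurdakadim bounded the errors of three convolution type neural network operators by a modulus of continuity plus an exponentially small remainder. For bounded continuous functions we make this estimate local and two-sided. On any set and at any single index, the error and a modulus of smoothness control each other, after an enlargement of the set and up to remainders whose exact orders we find. The remainder in the converse is governed by the complex roots of a characteristic equation. We determine the order of its exponent uniformly in the parameters, and its asymptotics under iteration. For the basic operator we also find the exact order, in both parameters, of the best constants in the uniform norm.
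\end{abstract}

\maketitle

\section{Introduction and Motivation}

Neural network operators turn an activation function into an explicit approximation process, so the error of a network can be studied without any training \cite{CE}, \cite{CS}. Convolution type versions with symmetrized activations were studied by Anastassiou \cite{An24} and by Arif and Yurdakadim \cite{AY1}, \cite{AY2}. For the operator $\B_n$ activated by the $q$-deformed and $\beta$-parametrized half hyperbolic tangent, the main estimate of \cite{AY2} is
\begin{equation}\label{old}
|\B_nf(x)-f(x)|\le \omega\left(f,n^{-\alpha}\right)+2\left(q+\tfrac1q\right)e^{-\beta(n^{1-\alpha}-1)}\|f\|_\infty ,
\end{equation}
where $f$ is bounded and continuous, $0<\alpha<1$ and $n^{1-\alpha}>2$. The Kantorovich and quadrature versions satisfy it with $n^{-\alpha}+n^{-1}$ in place of $n^{-\alpha}$ \cite[Theorems 2--4]{AY2}.

On the whole line, general theory gives more. For a fixed kernel, the comparison method of Shapiro \cite{Sh}, \cite{BS} yields equivalences between the norm of the error and a modulus of smoothness; see \cite{DI}, \cite{Dr}, \cite{TB}. Their lower halves are the strong converse inequalities of type A of Ditzian and Ivanov \cite{DI}. Recent work reaches Banach lattices on which the Steklov averages are uniformly bounded; see \cite{Ko} and its references. That assumption excludes exponential weights, and these results do not estimate the smoothness from the error on a part of the line. Local saturation theorems \cite{JS}, \cite{SW} do work on subintervals, but they use the errors as $n\to\infty$.

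In this paper we prove a converse of \eqref{old} which is local and needs only one index. Let $L_n$ be any of the three operators. Let $m=2$ for $\B_n$ and $m=1$ for the other two, and let $J_{R/n}$ be the $R/n$-neighbourhood of a set $J$. For fixed parameters and bounded continuous $f$, we show that
\begin{align*}
\|L_nf-f\|_J&\le C\,\omega_m\left(f,\tfrac1n;J_{R/n}\right)+Ce^{-\beta R}\|f\|_\infty,\\
\omega_m\left(f,\tfrac1n;J\right)&\le C\,\|L_nf-f\|_{J_{R/n}}+C(1+R)^{d-1}e^{-\kappa R}\|f\|_\infty ,
\end{align*}
and that both remainders have the best possible order. Here $\kappa$ is the distance from the real axis to the nonzero points at which the Fourier transform of the kernel equals $1$, and $d$ is the largest multiplicity of the nearest such points. The exponent $\kappa$ may be larger or much smaller than $\beta$. For $\B_n$ we prove, with absolute constants, that
\[
\kappa\asymp\frac{\beta(1+\beta)}{(1+\beta)^2+\ln^2q}.
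\]
We also show that the best constant in the converse for $\B_n$, in the uniform norm and with step $(1+1/\beta)/n$, has exact order $\ln\big(2+|\ln q|/(1+\beta)\big)$. For the other two operators we find the order of $\kappa$, but not that of the best constants.

Several ingredients are borrowed. The direct estimate uses the standard ceiling function argument, as in \cite{An93}. Dividing one Fourier transform by another is Shapiro's idea, and the case $J=\R$ with fixed parameters is not claimed as new. Reading exponential decay from a characteristic equation comes from renewal theory \cite{St}, \cite{Sg}. Our contribution is the local converse with its exact remainder, the exact range of admissible exponential weights, and the dependence on the parameters and on the number of iterations.

Section 2 collects the facts that we need about the kernel. Section 3 contains the direct and converse estimates and their sharpness. Section 4 treats the iterated operators.

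\section{Preliminaries}

For $q,\beta>0$ and $x\in\R$, the activation function and the densities of \cite{AY2} are
\[
\nu_q(x)=\frac{1-qe^{-\beta x}}{1+qe^{-\beta x}},\quad
G_{q,\beta}(x)=\frac{\nu_q(x+1)-\nu_q(x-1)}4,\quad
\Psi=\frac{G_{q,\beta}+G_{1/q,\beta}}2 .
\]
Let $U,\Lambda,\varepsilon$ be independent, where $U$ is uniform on $[-1,1]$, $\Prob(\Lambda\le t)=1/(1+e^{-t})$ and $\Prob(\varepsilon=\pm1)=1/2$. Since $\nu_q(x)=2\Prob(\Lambda\le\beta x-\ln q)-1$, the function $G_{q,\beta}$ is the density of $U+(\Lambda+\ln q)/\beta$. Hence $\Psi$ is the density of
\[
X=U+\frac{\Lambda}{\beta}+a\varepsilon,\qquad a=\frac{|\ln q|}{\beta},\qquad\text{and}\qquad
\sigma^2:=\E X^2=\frac13+\frac{\pi^2}{3\beta^2}+a^2 .
\]
For $R\ge0$ we have
\begin{equation}\label{tail}
\frac14e^{-\beta R}\le\Prob(|X|>R)=2\Prob(X>R)\le\left(q+\frac1q\right)\frac{\sinh\beta}{\beta}\,e^{-\beta R}.
\end{equation}
For the upper bound, condition on $U,\varepsilon$ and use $\Prob(\Lambda>t)\le e^{-t}$. For the lower bound, restrict to the event $U\ge0$, $\varepsilon=1$, $\Lambda>\beta R$.

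We write $C_B(\R)$ for the space of bounded continuous functions, and
\[
\Delta^1_hf(x)=f(x+h)-f(x),\qquad \Delta_h^2f(x)=f(x+h)-2f(x)+f(x-h).
\]
For a nonempty set $J\subset\R$ and $m=1,2$, put
\[
\|g\|_J=\sup_J|g|,\quad J_\rho=\{x:\operatorname{dist}(x,J)\le\rho\},\quad
\omega_m(f,\delta;J)=\sup_{|h|\le\delta}\|\Delta^m_hf\|_J .
\]
The usual modulus of continuity is $\omega(f,\delta)=\omega_1(f,\delta;\R)$. For $k\in\mathbb N$,
\begin{equation}\label{mult}
\Delta^1_{kh}f(x)=\sum_{j=0}^{k-1}\Delta_h^1f(x+jh),\qquad
\Delta^2_{kh}f(x)=\sum_{|j|<k}(k-|j|)\Delta_h^2f(x+jh),
\end{equation}
and the coefficients add up to $k$ and $k^2$, respectively.

For a finite signed measure or an integrable function $M$, let
\[
\widehat M(z)=\int e^{izt}\,dM(t),\qquad [M]_\lambda=\int e^{\lambda|t|}\,d|M|(t)\quad(\lambda\ge0).
\]
Then $[M*M']_\lambda\le[M]_\lambda[M']_\lambda$. We call $\widehat M$ the symbol of the operator $f\mapsto\int f(\cdot+t)\,dM(t)$ on $C_B(\R)$. The symbol determines the operator, and composition multiplies symbols. The symbol of $\Delta_h^m$ is
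\[
D_h(z)=e^{ihz}-1\quad(m=1),\qquad D_h(z)=2\cos hz-2\quad(m=2).
\]

\section{Main Results}

For $f\in C_B(\R)$, the three operators of \cite{AY2} are
\begin{align*}
\B_nf(x)&=\int_{-\infty}^\infty f\left(\frac vn\right)\Psi(nx-v)\,dv,\\
\B_n^*f(x)&=n\int_{-\infty}^\infty\left(\int_0^{1/n}f\left(\frac vn+t\right)dt\right)\Psi(nx-v)\,dv,\\
\overline{\B_n}f(x)&=\int_{-\infty}^\infty\sum_{j=1}^rw_jf\left(\frac vn+\frac j{nr}\right)\Psi(nx-v)\,dv,
\end{align*}
where $w_j\ge0$ and $\sum w_j=1$. Each of them has the form
\[
L_nf(x)=\E f\left(x+\frac Zn\right),\qquad Z=X+V,
\]
with $V$ independent of $X$. In the three cases $V=0$, $V$ is uniform on $[0,1]$, and $\Prob(V=j/r)=w_j$, respectively. Put $\mu=\E V$. We take $m=2$ for $\B_n$, where $\mu=0$, and $m=1$ for the other two operators, where $0<\mu\le1$. Since $X$ is symmetric, in all three cases
\begin{equation}\label{err}
L_nf(x)-f(x)=\frac1m\,\E\,\Delta^m_{Z/n}f(x).
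\end{equation}
We allow any real $n>0$. A dilation of $f$ changes $n$ to any other value, so in proofs we may fix $n$. Until further notice, $c$ and $C$ denote positive constants which may depend on $q,\beta$ and the law of $V$.

We begin with the direct estimate.

\begin{theorem}\label{direct}
For $f\in C_B(\R)$, nonempty $J\subset\R$ and $n,R,\delta>0$,
\[
\|L_nf-f\|_J\le\frac1m\,\E\left[\left\lceil\frac{|Z|}{n\delta}\right\rceil^m\mathbf 1_{|Z|\le R}\right]\omega_m(f,\delta;J_{R/n})+2\,\Prob(|Z|>R)\,\|f\|_\infty .
\]
\end{theorem}

\begin{proof}
We use \eqref{err}. On the event $0<|Z|\le R$, apply \eqref{mult} with $k=\lceil|Z|/(n\delta)\rceil$ and $h=Z/(nk)$. On the event $|Z|>R$, use $\frac1m|\Delta^m_{Z/n}f|\le2\|f\|_\infty$.
\end{proof}

\begin{remark}
Theorem \ref{direct} implies Theorems 2--4 of \cite{AY2}. Take $\delta=R/n$, with $R=n^{1-\alpha}$ for $\B_n$ and $R=n^{1-\alpha}+1$ for the other two operators. Then use \eqref{tail}, $|Z|\le|X|+1$, $\frac12\omega_2\le\omega$ and $\sinh\beta/\beta<e^\beta$.
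\end{remark}

For the converse we need the symbol of $L_1$. Since $\E e^{iz\Lambda}=\pi z/\sinh\pi z$, it extends to the meromorphic function
\[
\Phi(z)=\frac\pi\beta\,\frac{\sin z\,\cos az}{\sinh(\pi z/\beta)}\,\E e^{izV}.
\]
In every horizontal strip of finite width,
\begin{equation}\label{decay}
\Phi(z)=O\big(e^{-\pi|\operatorname{Re}z|/\beta}\big)\qquad\text{as }|\operatorname{Re}z|\to\infty .
\end{equation}
By a \emph{root} we mean a solution $z\ne0$ of $\Phi(z)=1$.

\begin{proposition}\label{roots}
\begin{itemize}
\item[(i)] Let $b\ge0$ and let $P$ be a compactly supported probability measure, absolutely continuous if $b=0$. Put
\[
F(z)=\frac{\sinh\pi bz}{\pi bz}-\widehat P(z),
\]
where the fraction means $1$ if $b=0$. Then $F\not\equiv0$, $F$ has a zero other than $0$, and the fraction vanishes at no zero of $F$.
\item[(ii)] Roots exist, none is real, and each horizontal strip of finite width contains finitely many. At the origin, $1-\Phi$ has a zero of order exactly $m$.
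\end{itemize}
\end{proposition}

\begin{proof}
(i) The function $F$ is entire of exponential type and $F(0)=0$. At both ends of the real axis it grows exponentially if $b>0$, and tends to $1$ if $b=0$. If $0$ were its only zero, Hadamard's factorization would make $F$ a multiple of $z^je^{\zeta z}$ with $j\ge1$, and such a function has neither behaviour. The zeros of the fraction lie on the imaginary axis, where $\widehat P>0$.

(ii) For existence, apply (i) with $b=1/\beta$ and $P$ the law of $U+a\varepsilon+V$. Since $Z$ has a density, $|\Phi(\xi)|<1$ for real $\xi\neq0$. Finiteness follows from \eqref{decay}. Finally, $\Phi'(0)=i\mu$ and $\Phi''(0)=-\E Z^2$.
\end{proof}

We may therefore define
\[
\kappa=\min\{|\im z|:\ z\text{ is a root}\}\in(0,\infty),
\]
and we let $d$ be the largest multiplicity of a root with $|\im z|=\kappa$. The next result recovers the differences of $f$ from the error.

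\begin{proposition}\label{rep}
For $|h|\le1$, the function $\Gamma_h=D_h\Phi/(1-\Phi)$ is the transform of a real function $K_h$ satisfying
\begin{equation}\label{Kbound}
|K_h(t)|\le C(1+|t|)^{d-1}e^{-\kappa|t|}.
\end{equation}
If $f\in C_B(\R)$ and $g=L_1f-f$, then
\begin{equation}\label{identity}
\Delta_h^mf(x)=-\Delta_h^mg(x)-\int_{-\infty}^\infty g(x+t)K_h(t)\,dt .
\end{equation}
\end{proposition}

\begin{proof}
The singularities of $\Gamma_h$ at $0$ and at the poles of $\Phi$ are removable, so its poles are among the roots. Put
\[
K_h(t)=\frac1{2\pi}\int_{-\infty}^\infty e^{-it\xi}\,\Gamma_h(\xi)\,d\xi .
\]
This is real because $\Gamma_h(-\xi)=\overline{\Gamma_h(\xi)}$. Choose $\kappa'>\kappa$ so that no root satisfies $\kappa<|\im z|\le\kappa'$. By \eqref{decay} we may move the line of integration to $\im z=-\kappa'$ when $t\ge0$, and to $\im z=\kappa'$ when $t<0$. The new integral is $O(e^{-\kappa'|t|})$, uniformly in $h$. Each of the finitely many roots $z_j$ that we cross contributes $e^{-itz_j}$ times a polynomial in $t$ of degree less than $d$, whose coefficients are bounded in $h$. This proves \eqref{Kbound}, and Fourier inversion gives $\widehat{K_h}=\Gamma_h$.

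As an operator on $f$, the right side of \eqref{identity} has the symbol $(-D_h-\Gamma_h)(\Phi-1)=D_h$. This proves \eqref{identity}.
\end{proof}

The same kernel produces extremal functions.

\begin{proposition}\label{ext}
There is $R_0\ge1$ such that for every $R\ge R_0$ some $f_R\in C_B(\R)$ has the following properties: $\|f_R\|_\infty\le1$, the error $L_1f_R-f_R$ vanishes outside one of the intervals $\pm(R,R+5)$, and
\[
\Delta^m_1f_R(0)\ge cR^{d-1}e^{-\kappa R}.
\]
\end{proposition}

\begin{proof}
Let $\eta(x)=\max(0,1-|x|)$, so that $\widehat\eta(z)=(2-2\cos z)/z^2$. Put
\[
f_*(x)=-\Delta_1^m\eta(x)-\int_{-\infty}^\infty\eta(x+t)K_1(t)\,dt .
\]
The symbol computation above gives $L_1f_*-f_*=\Delta_1^m\eta$, which vanishes for $|x|\ge2$. For $|x|\ge3$,
\[
\Delta_1^mf_*(x)=-\frac1{2\pi}\int_{-\infty}^\infty e^{ix\xi}\,\frac{D_1(\xi)^2\,\widehat\eta(\xi)\,\Phi(\xi)}{1-\Phi(\xi)}\,d\xi .
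\]
The functions $D_1$ and $\widehat\eta$ have only real zeros. So every root is a pole of the integrand, of order equal to its multiplicity.

Choose $\epsilon\in\{-1,1\}$ so that the line $\im z=\epsilon\kappa$ carries a root of multiplicity $d$. Moving the integration to $\im z=\epsilon\kappa'$, we obtain
\[
\Delta_1^mf_*(\epsilon y)=y^{d-1}e^{-\kappa y}\Big(\sum_jc_je^{i\xi_jy}+o(1)\Big),\qquad y\to+\infty .
\]
Here the sum is finite and nonempty, the $\xi_j$ are distinct real numbers and $c_j\ne0$. The functions $e^{i\xi_jy}$ are linearly independent on $[0,1]$, and a translation does not change the moduli of the coefficients. Hence the maximum modulus of the sum on any interval of length $1$ is at least a fixed positive number.

For large $R$ there is thus $y_R\in[R+2,R+3]$ with $|\Delta_1^mf_*(\epsilon y_R)|\ge cR^{d-1}e^{-\kappa R}$. Take $f_R=\pm f_*(\epsilon y_R+\cdot)/\|f_*\|_\infty$ with the appropriate sign.
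\end{proof}

We can now prove the central result.

\begin{theorem}\label{main}
For all $f\in C_B(\R)$, all nonempty $J\subset\R$ and all $n,R>0$, the following hold.
\begin{itemize}
\item[(i)] $\displaystyle \|L_nf-f\|_J\le C\,\omega_m\left(f,\tfrac1n;J_{R/n}\right)+Ce^{-\beta R}\|f\|_\infty$.
\smallskip
\item[(ii)] $\displaystyle \omega_m\left(f,\tfrac1n;J\right)\le C\,\|L_nf-f\|_{J_{R/n}}+C(1+R)^{d-1}e^{-\kappa R}\|f\|_\infty$.
\smallskip
\item[(iii)] With $I=[-R/n,R/n]$, there are $g_1,g_2\in C_B(\R)$ of norm at most $1$ such that
\begin{align*}
\omega_m\left(g_1,\tfrac1n;I\right)&=0,& |L_ng_1(0)-g_1(0)|&\ge ce^{-\beta R},\\
\|L_ng_2-g_2\|_I&=0,& \omega_m\left(g_2,\tfrac1n;\{0\}\right)&\ge c(1+R)^{d-1}e^{-\kappa R}.
\end{align*}
\end{itemize}
Thus the order of neither remainder can be lowered, however large the factor in front of the main term is taken.
\end{theorem}

\begin{proof}
Let $n=1$. Part (i) follows from Theorem \ref{direct} with $\delta=1$ and from \eqref{tail}.

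Part (ii) is trivial for $R<1$, because $|\Delta_h^mf|\le4\|f\|_\infty$. Let $R\ge1$, $x\in J$, $|h|\le1$ and $g=L_1f-f$. By \eqref{identity},
\[
|\Delta_h^mf(x)|\le\Big(4+\int_{|t|\le R}|K_h(t)|\,dt\Big)\|g\|_{J_R}+2\|f\|_\infty\int_{|t|>R}|K_h(t)|\,dt ,
\]
and \eqref{Kbound} gives (ii).

For (iii), take $g_1(x)=\min\{1,\max(0,x-R-1)\}$. Then $L_1g_1(0)\ge\Prob(X>R+2)$, and \eqref{tail} applies. For $g_2$ take the function $f_{\max(R,R_0)}$ of Proposition \ref{ext}.
\end{proof}

\begin{remark}
The choice $R=n^{1-\alpha}$ in (ii) is the converse of \eqref{old}. The theorem also gives the width of the boundary layer in the local inverse problem. Let $\gamma>0$, $\|f\|_\infty\le1$, and suppose that $\|L_nf-f\|_{[u,v]}\le n^{-\gamma}$ for one large $n$. If $t>\gamma/\kappa$, then (ii) gives
\[
\omega_m\left(f,\frac1n;\left[u+\frac{t\ln n}n,\;v-\frac{t\ln n}n\right]\right)\le C_{t,\gamma}\,n^{-\gamma}.
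\]
If $0<t<\gamma/\kappa$, this fails for translated dilates of $f_R$ with $R=t\ln n$.
\end{remark}

The remainders disappear when the sharp cut-off is replaced by a weight. Call $\varrho:\R\to(0,\infty)$ a \emph{$\lambda$-weight} for the index $n$ if $\varrho(x+t)\le e^{\lambda n|t|}\varrho(x)$ for all $x,t$. An example is $\varrho(x)=e^{-\lambda n|x-x_0|}$, which is concentrated at the point $x_0$. For $1\le p\le\infty$ put
\[
\mathcal E_n(f)=\|\varrho\,(L_nf-f)\|_{L_p},\qquad
\Omega(f,\delta)=\sup_{|h|\le\delta}\|\varrho\,\Delta^m_hf\|_{L_p},
\]
where the value $\infty$ is allowed.

\begin{theorem}\label{weighted}
Let $\lambda\ge0$. Consider inequalities required for all $f\in C_B(\R)$, $n>0$, $1\le p\le\infty$ and all $\lambda$-weights, with a constant that may also depend on $\lambda$.
\begin{itemize}
\item[(i)] $\mathcal E_n(f)\le C\,\Omega(f,1/n)$ holds if and only if $\lambda<\beta$.
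\item[(ii)] $\Omega(f,1/n)\le C\,\mathcal E_n(f)$ holds if and only if $\lambda<\kappa$.
\end{itemize}
\end{theorem}

\begin{proof}
We have $\|\varrho\,g(\cdot+t)\|_{L_p}\le e^{\lambda n|t|}\|\varrho g\|_{L_p}$. So \eqref{err}, \eqref{mult} and Minkowski's inequality give
\begin{equation}\label{wdirect}
\mathcal E_n(f)\le\frac1m\,\E\left[\left\lceil\frac{|Z|}{n\delta}\right\rceil^me^{\lambda|Z|}\right]\Omega(f,\delta).
\end{equation}
By \eqref{tail} the expectation is finite for $\lambda<\beta$. In the same way, for $n=1$, \eqref{identity} gives
\[
\Omega(f,1)\le\Big(4e^\lambda+\sup_{|h|\le1}[K_h]_\lambda\Big)\mathcal E_1(f),
\]
and by \eqref{Kbound} the supremum is finite for $\lambda<\kappa$.

For necessity take $n=1$, $p=\infty$ and $\varrho(x)=e^{-\lambda|x|}$. If $\lambda\ge\beta$, let $f(x)=\min(e^{\beta|x|},N)$. Then $\Omega(f,1)\le4e^\beta$, while $L_1f(0)-f(0)\to\E e^{\beta|Z|}-1=\infty$ as $N\to\infty$, by \eqref{tail}.

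If $\lambda\ge\kappa$, let $R_j=R_0+5j$ and $f=\sum_{j=1}^Ne^{\kappa R_j}f_{R_j}$. The errors of the summands vanish outside disjoint intervals, so $\mathcal E_1(f)\le2$. On the other hand $\Delta_1^mf(0)\ge cN$.
\end{proof}

We turn to the dependence on the parameters. \emph{In the rest of this section all constants, including those in $O$ and $\asymp$, are absolute.} Put
\[
s=1+\frac1\beta,\quad \theta=\frac1s,\quad b=1-\theta,\quad A=\frac as=\frac{|\ln q|}{1+\beta},\quad \ell=1+A^2 .
\]
Let $Y=\theta U+b\Lambda$ and $W=Z/s=Y+A\varepsilon+V/s$. Their characteristic functions are
\[
\psi(z)=\frac{\sin\theta z}{\theta z}\,\frac{\pi bz}{\sinh\pi bz},\qquad
\phi(z)=\Phi(z/s)=\psi(z)\cos(Az)\,\E e^{izV/s}.
\]
With $\tau^2=\E Y^2=(\theta^2+\pi^2b^2)/3$ and $\Sigma=\E W^2$, we have
\begin{equation}\label{sizes}
\tfrac12\le\tau\le2,\quad \tfrac14\ell\le\Sigma\le5\ell,\quad |Y|\le1+|\Lambda|,\quad |W|\le(3+|\Lambda|)\sqrt\ell ,
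\end{equation}
and $\sigma^2\asymp s^2\ell$. Finally, let $\vartheta=1$ if $m=2$, and $\vartheta=\mu/s\in(0,1]$ if $m=1$.

\begin{proposition}\label{strip}
Write $z=\xi+iy$.
\begin{itemize}
\item[(i)] If $|y|\le1/2$, then $|\psi(z)|^2\le e^{6y^2}(1+\xi^2/5)^{-1}$.
\item[(ii)] There is an absolute $c_1\in(0,1/5]$ such that $|1-\phi(z)|\ge c\min(1,|z|^2)$ whenever $|y|\le c_1\vartheta/\ell$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) For real $u$ we have $\sin^2u\le u^2/(1+u^2/4)$. This is clear for $|u|\ge\pi$, and otherwise it follows from $\sin^2u\le u^2/(1+\tan^2(u/2))$. For $|t|\le1$ the number $S=(\sinh t/t)^2\ge1+t^2/3$ satisfies $1+t^2S/4\le S$. Hence
\[
\left|\frac{\sin(u+it)}{u+it}\right|^2=\frac{\sin^2u+t^2S}{u^2+t^2}\le\frac S{1+u^2/4}.
\]
Next, $\pi bz/\sinh\pi bz=\prod_{j\ge1}(1+b^2z^2/j^2)^{-1}$, and by taking real parts we see that
\[
|1+b^2z^2/j^2|\ge(1-b^2y^2/j^2)(1+b^2\xi^2/j^2).
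\]
Since $\theta^2/4+2b^2\ge2/9$, it follows that
\[
|\psi(z)|^2\le\frac{\psi(iy)^2}{(1+\theta^2\xi^2/4)(1+b^2\xi^2)^2}\le\frac{\psi(iy)^2}{1+\xi^2/5}.
\]
The inequalities $\sinh t/t\le e^{t^2/6}$ and $(1-u)^{-1}\le e^{4u/3}$, $0\le u\le1/4$, give $\psi(iy)\le e^{3y^2}$.

(ii) By Taylor's formula and \eqref{sizes}, for $|z|\le1/(2\sqrt\ell)$,
\[
\left|\phi(z)-1-\frac{i\mu}sz+\frac\Sigma2z^2\right|\le\frac{|z|^3}6\,\E\big[|W|^3e^{|z||W|}\big]\le C\ell^{3/2}|z|^3 .
\]
Fix an absolute $b_0\in(0,1/2]$ such that the right side is at most $\Sigma|z|^2/8$ for $|z|\le b_0/\sqrt\ell$. Put $c_1=b_0^2/128$ and let $|y|\le c_1\vartheta/\ell$.

\emph{Case 1: $|z|\le b_0/\sqrt\ell$.} We have $|z-2i\mu/(s\Sigma)|\ge|z|$. This is trivial if $\mu=0$, and otherwise it holds because $|y|\le\mu/(s\Sigma)$. Therefore
\[
|1-\phi(z)|\ge\frac\Sigma2|z|^2-\frac\Sigma8|z|^2\ge\frac3{32}|z|^2 .
\]

\emph{Case 2: $|z|>b_0/\sqrt\ell$.} Put $u=\min(1,|z|^2)$, so that $1/\ell\le u/b_0^2$. Since $|y|\le|z|/2$, we have $\ln(1+\xi^2/5)\ge\min(1,\xi^2)/6\ge u/8$. We now use (i), $|\cos Az|^2\le e^{A^2y^2}$ and $|\E e^{izV/s}|\le e^{|y|}$ to get
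\[
|\phi(z)|^2\le\exp\left(6\ell y^2+2|y|-\frac u8\right)\le\exp\left(\frac{8c_1}\ell-\frac u8\right)\le e^{-u/16}.
\]
Hence $|1-\phi(z)|\ge cu$.
\end{proof}

\begin{theorem}\label{order}
For all $q,\beta>0$ and all quadrature weights,
\begin{itemize}
\item[(i)] $\displaystyle\kappa\asymp\frac s{\sigma^2}\asymp\frac{\beta(1+\beta)}{(1+\beta)^2+\ln^2q}$ for $\B_n$,
\smallskip
\item[(ii)] $\displaystyle\kappa\asymp\frac\mu{\sigma^2}\asymp\frac{\mu\beta^2}{(1+\beta)^2+\ln^2q}$ for $\B_n^*$ and $\overline{\B_n}$.
\end{itemize}
\end{theorem}

\begin{proof}
Both parts say that $\kappa s\asymp\vartheta/\ell$. The number $\kappa s$ is the least value of $|\im z|$ over the nonzero solutions of $\phi(z)=1$, so Proposition \ref{strip}(ii) gives the lower bound.

For the upper bound, we first show that $\kappa s$ is bounded whenever $A$ is bounded. Suppose that $\kappa s\to\infty$ along a sequence of operators with bounded $A$. Passing to a subsequence, we may assume that $\theta$ and $A$ converge and that the laws of $V/s$ converge weakly. Let $F$ be the function of Proposition \ref{roots}(i) formed with $b=1-\theta$ and with the law $P$ of $\theta U+A\varepsilon+V/s$. These functions converge locally uniformly. Their limit also satisfies the assumptions of Proposition \ref{roots}(i), because $b=0$ means $\theta=1$. So the limit has a zero $z_0\ne0$. By Hurwitz's theorem, $\phi(z)=1$ has solutions tending to $z_0$, a contradiction.

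(i) It remains to treat large $A$. Put $z=2\pi/A+\zeta/A^2$ with $|\zeta|\le20$. Then $\cos Az=\cos(\zeta/A)$ and, by \eqref{sizes}, $\psi(z)=1-\tau^2z^2/2+O(|z|^3)$. Thus
\[
2A^2(1-\phi(z))=\zeta^2+4\pi^2\tau^2+O(1/A).
\]
Since $4\pi^2\tau^2<160$, Rouch\'e's theorem gives a zero with $|\zeta|<20$ as soon as $A$ exceeds an absolute constant. For this zero, $z\neq0$ and $|\im z|\le20/A^2$.

(ii) If $\sigma<2\mu$, then $A<2$ and $\mu/\sigma^2>1/4$, so $\kappa\le\kappa s\le C\le4C\mu/\sigma^2$. Now let $\sigma\ge2\mu$. On $(0,\beta)$ the function $\Phi(iy)=\E e^{-yZ}$ is continuous, is less than $1$ near $0$, and tends to $\infty$ at $\beta$. By the symmetry of $X$ and Jensen's inequality,
\[
\Phi(iy)\ge(1+\sigma^2y^2/2)e^{-\mu y},\qquad 0<y<\beta .
\]
At $y_1=4\mu/\sigma^2$ the right side equals $(1+2u)e^{-u}>1$, where $u=4\mu^2/\sigma^2\in(0,1]$. So there is a root $iy$ with $0<y<\min(\beta,y_1)$, and $\kappa\le4\mu/\sigma^2$.
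\end{proof}

\begin{remark}
For $\B_n$, Theorem \ref{order} shows that $\kappa/\beta\to0$ if $\beta\to\infty$ or $|\ln q|\to\infty$. On the other hand, $\kappa>2\beta$ for $q=1$ and all small $\beta$, so the converse can be more local than the direct estimate.

Indeed, with $\zeta=\pi z/\beta$ the roots solve $\sinh\zeta=(\pi/\beta)\sin(\beta\zeta/\pi)$. This equation has a triple solution at $0$, and its solutions in $|\im\zeta|\le2\pi$ stay bounded as $\beta\to0$. By Hurwitz's theorem it suffices to check that $\sinh\zeta=\zeta$ has no solution $u+it$ with $0<t\le2\pi$. The equations $\cosh u\sin t=t$ and $\sinh u\cos t=u$ would force $u\ne0$, $t<\pi/2$ and $\tan t/t=\tanh u/u$, which is impossible.
\end{remark}

For the basic operator we can also determine how the constants depend on the parameters.

\begin{theorem}\label{uniform}
Let $L_n=\B_n$. There are absolute constants $c_0,c,C>0$ such that the following hold for all $q,\beta,n>0$.
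\begin{itemize}
\item[(i)] For all $f\in C_B(\R)$, $1\le p\le\infty$ and all $c_0\kappa$-weights,
\[
\frac c{\ln(2+A)}\,\Omega\left(f,\frac sn\right)\le\mathcal E_n(f)\le C(1+A^2)\,\Omega\left(f,\frac sn\right).
\]
\item[(ii)] For all $f\in C_B(\R)$, nonempty $J\subset\R$ and $R>0$,
\[
\omega_2\left(f,\frac sn;J\right)\le C\ln(2+A)\left(\|\B_nf-f\|_{J_{R/n}}+e^{-c_0\kappa R}\|f\|_\infty\right).
\]
\item[(iii)] For $p=\infty$ and $\varrho\equiv1$, both constants in {\rm(i)} are best possible up to absolute factors.
\end{itemize}
\end{theorem}

\begin{proof}
We take $n=s$, so that $\B_nf(x)=\E f(x+W)$ and $\phi(z)=\psi(z)\cos Az$. Put $\lambda=c_1/(2\ell)$. By Theorem \ref{order} we can choose $c_0$ so that $c_0\kappa s\le\lambda$ for all parameters. Then $\varrho(x+t)\le e^{\lambda|t|}\varrho(x)$.

(i) The upper bound follows from \eqref{wdirect}, because \eqref{sizes} gives $\E[\lceil|W|\rceil^2e^{\lambda|W|}]\le C\ell$.

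For the lower bound it suffices to show that, for $|h|\le1$, the function $D_h/(1-\phi)$ is the transform of a measure $M$ with $[M]_\lambda\le C\ln(2+A)$. Indeed, then $\Delta_h^2f(x)=\int(f-\B_nf)(x+t)\,dM(t)$, and Minkowski's inequality applies. Let $N=\lceil\ell\rceil+1$, so that $N\ge2$ and $\ell\le N\le3\ell$. We write
\[
\frac{D_h}{1-\phi}=\sum_{k=0}^{N-1}D_h\phi^k+T,\qquad T=\frac{D_h\phi^N}{1-\phi},
\]
and estimate the two parts separately.

\emph{The finite sum.} Let $p_j$ be the density of a sum of $j$ independent copies of $Y$. It is smooth and even. It is also nonincreasing on $[0,\infty)$, by Wintner's classical observation: even unimodal densities are mixtures of centred uniform densities, and so they are closed under convolution. By Proposition \ref{strip}(i), for $1\le j\le N$ we have $[p_j]_\lambda\le2\psi(i\lambda)^j\le2e^{3j\lambda^2}\le C$. For $j\ge2$ the same proposition gives
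\[
p_j(0)\le\frac1{2\pi}\int_{-\infty}^\infty\frac{d\xi}{1+j\xi^2/10}\le\frac C{\sqrt j}.
\]
Integrating by parts, we get
\[
[p_j']_\lambda\le2p_j(0)+\lambda[p_j]_\lambda\le\frac C{\sqrt j},\qquad 2\le j\le N .
\]
Now $\Delta_h^2p_k=\int_{|u|\le|h|}(|h|-|u|)\,p_k''(\cdot+u)\,du$ and $p_k''=p'_{\lfloor k/2\rfloor}*p'_{\lceil k/2\rceil}$. Hence $[\Delta_h^2p_k]_\lambda\le C/k$ for $4\le k\le N$.

The probability measure $Q_k$ with transform $\cos^kAz$ satisfies $[Q_k]_\lambda\le2\cosh^k(A\lambda)\le C$ for $k\le N$. The term $D_h\phi^k$ is the transform of $(\Delta_h^2p_k)*Q_k$, and the terms with $k\le3$ have bounded norms. So the finite sum contributes at most $C(1+\ln N)\le C\ln(2+A)$.

\emph{The term $T$.} In the strip $|y|\le2\lambda$ we have $|D_h(z)|\le C\min(1,|z|^2)$. By Proposition \ref{strip}(ii), $T$ is holomorphic there and $|T|\le C|\phi|^N$. Moreover,
\[
|\cos Az|^2=1+\sinh^2Ay-\sin^2A\xi\le\exp(\sinh^2Ay-\sin^2A\xi),
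\]
and $N(y^2+\sinh^2Ay)\le C$ in the strip. With Proposition \ref{strip}(i), this yields
\[
|T(\xi+iy)|^2\le C\,\frac{e^{-N\sin^2A\xi}}{1+N\xi^2/5},\qquad|y|\le2\lambda .
\]
The integral of the right side over $\xi\in\R$ is at most $C/\ell$. This is clear for $A\le1$. For $A>1$, consider the interval $[j\pi/A,(j+1)\pi/A]$, $j\ge0$. On it the numerator has integral at most $C/(A\sqrt N)\le C/\ell$, and the denominator is at least $1+j^2$. Summing over $j$ proves the bound.

Let $K$ be the inverse transform of $T$. By \eqref{decay} we may move the line of integration to $y=\pm2\lambda$, and Plancherel's theorem gives $\int|K(t)|^2e^{4\lambda|t|}\,dt\le C/\ell$. By the Cauchy--Schwarz inequality, $[K]_\lambda^2\le C/(\ell\lambda)\le C$. This proves (i).

(ii) Apply (i) with $p=\infty$ and $\varrho(x)=\exp(-c_0\kappa n\operatorname{dist}(x,J))$.

(iii) For $f(x)=\cos\xi x$ with $\xi\to0$, the ratio $\mathcal E_n(f)/\Omega(f,1)$ tends to $\Sigma/2\ge\ell/8$. This settles the upper constant. If $A<50$, the lower one is settled by $f(x)=\cos\pi x$, for which $\Omega(f,1)=4$ and $\mathcal E_n(f)\le2$.

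Let $A\ge50$. We adapt the classical example $(u^2-v^2)\ln(u^2+v^2)$ of a function with bounded Laplacian and unbounded second derivatives. Fix $H\in C^\infty(\R)$ with $H(t)=0$ for $t\le0$ and $H(t)=t$ for $t\ge1$. Put
\[
F(u,v)=(u^2-v^2)\,H\left(\ln\frac A{8\rho}\right),\qquad\rho=\sqrt{1+u^2+v^2}.
\]
Then $F=0$ for $\rho\ge A/8$, and $|F|\le CA^3$. The derivatives of order $j=1,2,3$ of the second factor are $O(\rho^{-j})$. The first factor is harmonic and has vanishing third derivatives. By Leibniz's rule, $F_{uu}+F_{vv}$ and all third derivatives of $F$ are therefore bounded by an absolute constant. Define
\[
f(x)=\sum_{k\in\mathbb Z}F(u_k,k),\qquad u_k=\frac{x-kA}\tau .
\]
The sum is finite, and by \eqref{sizes} the $k$th term vanishes for $|x-kA|\ge A/4$. Shifting the summation index by $\varepsilon$, we get
\[
\B_nf(x)-f(x)=\sum_{k\in\mathbb Z}\Big(\E F\big(u_k+Y/\tau,\;k+\varepsilon\big)-F(u_k,k)\Big).
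\]
The vector $(Y/\tau,\varepsilon)$ has mean zero, identity covariance and bounded third absolute moments. So by Taylor's formula every summand is $O(1)$. At most two indices satisfy $|x-kA|\le A/2$. For every other index, the summand has modulus at most
\[
CA^3\,\Prob\big(|Y|\ge|x-kA|/2\big)\le CA^3e^{-|x-kA|/4},
\]
and these bounds add up to $O(A^3e^{-A/8})=O(1)$. Hence $\|\B_nf-f\|_\infty\le C$. On the other hand,
\[
\Delta_1^2f(0)=2F(1/\tau,0)=\frac2{\tau^2}\ln\frac A{8\sqrt{1+\tau^{-2}}}\ge\frac12\ln\frac A{18}\ge c\ln(2+A).
\]
This proves (iii).
\end{proof}

\section{Iterated Versions of $\B_n$, $\B_n^*$, $\overline{\B_n}$}

In this section $q,\beta$ and the law of $V$ are fixed, and constants may depend on them. The $k$th iterate $L_1^k$ has the symbol $\Phi^k$. Let $\kappa_k$ and $d_k$ be defined like $\kappa$ and $d$, from the nonzero solutions of $\Phi(z)^k=1$.

\begin{theorem}
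For every $k\in\mathbb N$ we have $0<\kappa_k\le\kappa$. There is a constant $C_k$ such that, for all $f\in C_B(\R)$, nonempty $J\subset\R$ and $n,R>0$,
\[
\omega_m\left(f,\tfrac1n;J\right)\le C_k\|L_n^kf-f\|_{J_{R/n}}+C_k(1+R)^{d_k-1}e^{-\kappa_kR}\|f\|_\infty .
\]
For each fixed $k$, the order of the remainder is best possible in the sense of Theorem \ref{main}{\rm(iii)}.
\end{theorem}

\begin{proof}
The function $\Phi^k$ is meromorphic, satisfies \eqref{decay}, and has modulus less than $1$ on $\R\setminus\{0\}$. The zero of $1-\Phi^k$ at the origin has order $m$, and every root solves $\Phi^k=1$. These are the only properties of the symbol used in Propositions \ref{rep} and \ref{ext} and in the converse half of Theorem \ref{main}. So those proofs apply with $\Phi^k$ in place of $\Phi$.
\end{proof}

The exponent decreases with $k$ at very different rates for the symmetric operator and for the two shifted ones.

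\begin{theorem}
As $k\to\infty$,
\begin{itemize}
\item[(i)] $\displaystyle\kappa_k\sim\frac1\sigma\sqrt{\frac{2\pi}k}$ for $\B_n$,
\smallskip
\item[(ii)] $\displaystyle\kappa_k\sim\frac{2\pi^2\operatorname{Var}Z}{\mu^3k^2}$ for $\B_n^*$ and $\overline{\B_n}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathbb D$ be a small open disc about $0$ on which $\log\Phi$ is holomorphic and vanishes only at $0$. By \eqref{decay} and continuity, there is $y_0>0$ such that $|\Phi|<1$ on $\{|\im z|\le y_0\}\setminus\mathbb D$. So every nonzero solution of $\Phi^k=1$ in this strip lies in $\mathbb D$. The nonzero solutions in $\mathbb D$ are the points at which
\begin{equation}\label{logeq}
\log\Phi(z)=it,\qquad t=\frac{2\pi j}k,\quad j\in\mathbb Z\setminus\{0\}.
\end{equation}

(i) Here $\log\Phi=-\sigma^2g^2/2$, where $g(z)=z+O(z^3)$ is conformal near $0$. Thus \eqref{logeq} is solvable for all small $t$, and its solutions satisfy
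\[
|\im z|=\frac{\sqrt{|t|}}\sigma\,\big(1+O(|t|)\big).
\]

(ii) Here $\log\Phi(z)=i\mu z-\frac12z^2\operatorname{Var}Z+O(z^3)$ is conformal near $0$. Inverting it, we get $z=t/\mu-it^2\operatorname{Var}Z/(2\mu^3)+O(|t|^3)$, and so
\[
|\im z|=\frac{t^2\operatorname{Var}Z}{2\mu^3}\,\big(1+O(|t|)\big).
\]

In both cases take $\mathbb D$ so small that the factor $1+O(|t|)$ lies in $[0.9,1.1]$. For large $k$ the minimum defining $\kappa_k$ is then attained with $|j|=1$, which gives the two formulas.
\end{proof}

\end{document}
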